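# The Worst-Case Conservatism of Stochastic Barrier Functions: A Sharp Root Law for Lipschitz Kernels over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *stochastic barrier function* (SBF) bounds the risk $p$ of leaving a safe set within $H$ steps by a quantity $\eta+\beta H$. Laurenti and Lahijanian derived this bound from dynamic programming and observed that it carries no accuracy guarantee. We determine its worst-case accuracy over long horizons under their Lipschitz assumption, with no restriction on the form of the barrier. Consider uncontrolled systems on the unit cube of $\mathbb R^d$ whose kernel is $L$-Lipschitz in total variation. For fixed risk and large $H$, the best SBF certifies in the worst case $p^{1/N}$, up to universal constants, where $N$ is an integer between $(L/2)^d$ and $(L+1)^d$. At zero risk the worst case is $H^{-(1+o(1))H/(dN)}$, for all $L$ outside a discrete set. The upper bounds extend to control synthesis, where a root loss can also affect the true risk of the synthesized policy. A multiplicative drift condition replaces the root by a factor $e^{\Theta(N)}$ over long horizons, and no concave drift condition does better.

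**Index Terms.** Barrier Function, Converse Theorem, Lower Bound, Probabilistic Safety, Stochastic Systems

## I. Introduction

Safety-critical systems are often required to fail with very small probability. A certificate for such a system is useful only if it is small when the true risk is small. When a search for a certificate returns a weak bound, the designer therefore needs to know: *is the system unsafe, or is the method unable to prove that it is safe?*

Two methods dominate this area. *Stochastic barrier functions* [2]–[5] bound the risk by $\eta+\beta H$, where $\eta$ is the initial value of the barrier and $\beta$ bounds its expected increase per step. *Finite abstractions* discretize the state space. Laurenti and Lahijanian [1] showed that both approximate one dynamic program (DP). They used Lipschitz continuity of the kernel to analyze the error of abstractions. For SBFs they found no corresponding guarantee, and in their experiments the bound stops improving as the polynomial degree grows.

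Other work strengthens the barrier conditions through affine drift bounds [6], [7] or time-varying barriers [8]. Converse theorems are available for infinite horizons [9] and for continuous-time systems [10]. To our knowledge, none of these results determines how large the best value of $\eta+\beta H$ can be for a given true risk.

This paper answers that question over long horizons. The answer depends on the *resolution* $N$ of the kernel, which counts the disjoint safe sets that can each be hit with high probability in one step. The main contributions are:

- a converse theorem for controlled systems with compact safe and action sets and a kernel continuous in total variation: the best SBF bound is at most $80\,p^{1/N}$ or is exponentially small in $H/N$;
- matching examples for uncontrolled Lipschitz systems, together with the exact leading exponent of the residual term for all but a discrete set of Lipschitz constants;
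- controlled Lipschitz systems on which every near-optimal SBF synthesis returns a policy whose true risk is of the order of a root of the achievable risk or larger; and
- a proof that, for uncontrolled Lipschitz systems over long horizons, time-invariant barriers with concave drift lose a factor $e^{\Theta(N)}$ in the worst case.

Our examples are built on the Erlang chain. Its extremal role among absorption times of finite continuous-time Markov chains is due to Aldous and Shepp [11] and O'Cinneide [12]; see also Yao [13]. Those results suggest the exponent $1/N$ for uncontrolled chains with $N$ states. The main work here is to obtain it for controlled kernels on a continuum, which need not have finite rank.

Section II introduces the model and the resolution. Section III treats SBFs, and Section IV treats concave drift conditions. Section V compares barriers with abstractions, and Section VI lists open questions. The proofs are in Section VII.

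## II. Probabilistic Safety and Kernel Resolution

As in [1], consider a system
$$\mathbf x[k+1]=F(\mathbf x[k],\mathbf u[k],\mathbf v[k])$$
on $X=\mathbb R^{n_x}$, with i.i.d. noise and a compact action set $U\subset\mathbb R^{n_u}$. Fix a compact safe set $X_s$ and a nonempty initial set $X_0\subseteq X_s$. Put $X_u=X\setminus X_s$ and $Z=X_s\times U$.

For $z=(x,a)\in Z$, let $T(\cdot\mid z)$ be the law of the next state and $\mathbb E_z$ the corresponding expectation. Every Borel kernel arises from some $F$, so we specify systems by their kernels on $Z$. **Throughout, $T$ is continuous on $Z$ in the total variation distance** $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Definition 1 (Lipschitz Class).** For $L>0$, the class $\mathcal S(L)$ consists of the systems with $X_s=[0,1]^{n_x}$, $U=[0,1]^{n_u}$ and
$$d_{TV}\big(T(\cdot\mid z),T(\cdot\mid z')\big)\le L\,|z-z'|_\infty\qquad(z,z'\in Z).$$
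We write $d=n_x+n_u$. The system is *uncontrolled* if $n_u=0$.

This is the Lipschitz assumption of [1], with one constant for all sets, as in the proof of [1, Theorem 4].

### A. Probabilistic Safety

We index value functions by the number of remaining steps. Let $V_0=\mathbf 1_{X_u}$ and
$$V_{t+1}(x)=1\quad(x\in X_u),\qquad V_{t+1}(x)=\min_{a\in U}\mathbb E_{x,a}V_t\quad(x\in X_s).\tag{1}$$
The functions $V_t$ are nondecreasing in $t$. By [1, Theorem 1], $V_H(x)$ is the least probability, over all policies, of leaving $X_s$ within $H$ steps. For $H\ge1$, the *risk* is
$$p=\sup_{x\in X_0}V_H(x).$$

### B. Resolution

**Definition 2 (Resolution).** Let $N\ge1$ be an integer and $\kappa\in(0,1/2)$. The kernel has *resolution at most $N$ with margin $\kappa$* if there are no pairwise disjoint Borel sets $A_0,\dots,A_N\subseteq X_s$ and pairs $z_0,\dots,z_N\in Z$ with $T(A_i\mid z_i)\ge1-2\kappa$ for every $i$.

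If $T$ is viewed as a communication channel, this limits the size of one-shot codes with error $2\kappa$ [14] and decoding sets in $X_s$.

Let $N_d(L)$ be the largest $N$ for which some map from $[0,1]^d$ to the probability simplex on $N$ points is $L$-Lipschitz (from $|\cdot|_\infty$ to $d_{TV}$) and attains every vertex. Call $L$ *regular* if $N_d(L')=N_d(L)$ for some $L'<L$.

**Proposition 1.**

(a) *It holds that*
$$(\lfloor L/2\rfloor+1)^d\le N_d(L)\le(\lfloor L\rfloor+1)^d,\qquad N_1(L)=\lfloor L\rfloor+1.$$
*Every system in $\mathcal S(L)$ has resolution at most $N_d(L)$, with a margin that depends only on $d$ and $L$.*

(b) *Suppose that every $T(\cdot\mid z)$ has a density at most $\bar t$ on $X_s$. Then the resolution is at most $N$ with margin $\kappa$ whenever $(N+1)(1-2\kappa)>\bar t\operatorname{vol}(X_s)$.*

Since $N_d$ is nondecreasing and integer valued, each bounded interval contains only finitely many irregular $L$. Part (b) covers additive noise with a bounded density, independently of the drift and of the number of inputs.

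## III. Stochastic Barrier Functions

The SBF program [1, (11)–(12)] searches for a barrier $B\ge\mathbf 1_{X_u}$, a stationary policy $\pi$ and a constant $\beta\ge0$ such that
$$\mathbb E_{x,\pi(x)}B\le B(x)+\beta\qquad(x\in X_s).\tag{2}$$
With $\eta=\sup_{X_0}B$, the risk of $\pi$ is at most $\eta+\beta H$ [1, Theorem 2]. Define
$$b=\inf\{\eta+\beta H:\ B,\pi\text{ are Borel and (2) holds}\}.$$
Then $p\le b\le1$. Replacing $B$ by $\min\{B,1\}$ preserves (2), so we may always assume $B\le1$.

A lower bound on $b$ applies to every template, including polynomials and neural networks.

**Theorem 1 (Lower Bounds).** *In (a) and (b), let $n_u=0$ and $N=N_d(L)$.*

(a) *For every $\epsilon\in(0,1]$ and $H\ge N$, some system in $\mathcal S(L)$ has $p\le\epsilon$ and $b\ge\epsilon^{1/N}/e$.*

(b) *Let $L$ be regular and $\gamma\in(0,1)$. For all large $H$, some system in $\mathcal S(L)$ has $p=0$ and $b\ge H^{-(1+\gamma)H/(dN)}$.*

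(c) *For all integers $H\ge N\ge1$ and every $\epsilon\in(0,1]$, there is a scalar system $\mathbf x[k+1]=f(\mathbf x[k])+\mathbf v[k]$, with $f$ smooth, $\mathbf v[k]$ uniform on $[0,1]$ and $X_s=[0,N]$, for which $p\le2\epsilon$ and $b\ge\epsilon^{1/N}/6$.*

In (a), failure requires $N$ rare transitions in sequence. The risk multiplies their probabilities, whereas (2) only detects the mean time to failure. For example, with $d=3$, $L=4$ and any $H\ge125$, a system can have risk at most $10^{-12}$ although no SBF certifies less than $0.13$.

The next theorem shows that these examples are essentially the worst ones.

**Theorem 2 (Converse).** *The following hold with or without control inputs.*

(a) *If the kernel has resolution at most $N$ with margin $\kappa$, then*
$$b\le\max\Big\{80\,p^{1/N},\ \ 11H\,e^{-\kappa H/(9N)}\Big\}.$$

(b) *Let $N=N_d(L)$ and $\gamma\in(0,1)$. For $H\ge H_0(d,L,\gamma)$, every system in $\mathcal S(L)$ satisfies*
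$$b\le\max\Big\{80\,\gamma^{-2}p^{1/N},\ \ H^{-(1-\gamma)H/(dN)}\Big\}.$$

No stability or irreducibility is assumed. Together, the two theorems give the worst case at every risk level.

**Corollary 1.** *Let $n_u=0$, let $L$ be regular, and put $N=N_d(L)$. Let $\bar b(\epsilon,H)$ be the supremum of $b$ over the systems in $\mathcal S(L)$ with $p\le\epsilon$. For each $\gamma\in(0,1)$, all large $H$ and all $\epsilon\in[0,1]$,*
$$\max\Big\{\frac{\epsilon^{1/N}}{e},\ H^{-\frac{(1+\gamma)H}{dN}}\Big\}\le\bar b(\epsilon,H)\le\max\Big\{\frac{80\,\epsilon^{1/N}}{\gamma^2},\ H^{-\frac{(1-\gamma)H}{dN}}\Big\}.$$

**Remark 1.** Regularity of $L$ is used only for the second term on the left. The systems in Theorem 1(c) have resolution at most $N$ by Proposition 1(b), so the exponent is also exact for additive noise. In that example the Lipschitz constant of $f$ depends on $\epsilon$ and $H$.

**Remark 2.** The barriers used to prove Theorem 2 are continuous on $X_s$ and equal to one elsewhere. They meet the almost-everywhere continuity requirement of [1] whenever $\partial X_s$ is a null set. We make no claim about the size of a template needed to represent them.

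### A. Control Synthesis with SBFs

Call a feasible triple $(B,\pi,\beta)$ *near-optimal* if $\eta+\beta H\le2b$. Its policy has risk at most $2b$. Theorem 2 therefore compares this stationary policy with the best time-varying one. A root is unavoidable in this comparison as well.

**Theorem 3.** *Let $n_x,n_u\ge1$, $L>2$ and $K=\lceil L/2\rceil^d-2$. There is $c_0=c_0(n_x,n_u,L)>0$ such that, for all $\epsilon\in(0,1]$ and $H\ge K$, some system in $\mathcal S(L)$ has both of the following properties:*

- *a stationary policy has risk at most $\epsilon$;*
- *the policy of every near-optimal triple has true risk at least $c_0\,\epsilon^{1/K}$.*

For fixed dimensions and large $L$, the order of the root in synthesis is thus $\Theta(L^{n_x+n_u})$. The input dimension counts as much as the state dimension.

## IV. Barriers with Concave Drift

We now ask how much a more general drift condition can recover. Let $g:[0,1]\to\mathbb R$ be concave and nondecreasing, with $g(1)=1$. Suppose that $\mathbf 1_{X_u}\le B\le1$ and
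$$\mathbb E_{x,\pi(x)}B\le g(B(x))\qquad(x\in X_s).\tag{3}$$
Apply Jensen's inequality to the process stopped in $X_u$. The mean of $B$ at time $t$ is at most the iterate $g^t(\eta)$. Hence these iterates lie in $[0,1]$, and $p\le g^H(\eta)$.

Let $b_{\rm cv}$ be the infimum of $g^H(\eta)$ over all such $B,\pi,g$. After truncation at one, (3) includes (2) and the affine conditions of [5] and [6, Theorem 1]. Let $b_\times\ge b_{\rm cv}$ be the infimum over the multiplicative conditions $g(y)=\min\{1,(1+\lambda)y\}$, $\lambda\ge0$, which are among those of [6].

**Theorem 4.**

(a) *If the kernel has resolution at most $N$ with margin $\kappa$, then*
$$b_\times\le\max\Big\{12\cdot17^N p,\ \ (11H)^{N+1}e^{-\kappa H/9}\Big\}.$$

(b) *Let $n_u=0$ and $N=N_d(L)\ge3$. For all $H\ge N$ and $0<\epsilon\le20^{-(N-1)}$, some system in $\mathcal S(L)$ has $\epsilon\le p\le2\epsilon$ and*
$$b_{\rm cv}\ge\tfrac12\,e^{(N-1)/10}\,p.$$

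**Remark 3.** The proof of (a) uses the single value $\lambda=N/H$. No search over drift conditions is needed once a bound on the resolution is known.

## V. Abstractions vs Barriers: Worst-Case Accuracy

We compare the methods on uncontrolled systems in $\mathcal S(L)$, with $N=N_d(L)$. Consider the abstraction recursion [1, (13)–(14)] on a grid of width $\delta$. Each step adds at most $L\delta$ to its error, because $x\mapsto\mathbb E_xf$ is $L$-Lipschitz for $0\le f\le1$. Hence $\lceil HL/\epsilon\rceil^d$ cells certify a bound of at most $p+\epsilon$.

| Method | Worst-case certified risk |
|---|---|
| Abstraction with $\lceil HL/\epsilon\rceil^d$ cells | at most $2\epsilon$ |
| Best SBF, $\eta+\beta H$ | between $\epsilon^{1/N}/e$ and $80\,\epsilon^{1/N}$ |
| Best multiplicative or concave-drift barrier | $e^{\Theta(N)}\epsilon$ |

*Table I. Systems with $p\le\epsilon$, for fixed small $\epsilon>0$ and all sufficiently large $H$. The last row describes growth in $N$.*

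- **Optimality Guarantees:** The Lipschitz assumption that [1] uses for abstractions also gives a guarantee for SBFs, and its exponent cannot be improved.
- **Accuracy:** A richer template cannot remove the root. Changing the drift condition does remove it.
- **Scalability:** The quantity $L^d$ affects both methods. It multiplies the number of cells of the abstraction. For an SBF it sets the order of the root, regardless of the computation spent.

## VI. Conclusion and Future Directions

Over long horizons, the worst-case conservatism of the time-invariant barriers studied here is governed by the resolution of the kernel. Additive drift loses an $N$-th root, and the best concave drift loses a factor exponential in $N$.

Three questions remain open. First, for controlled Lipschitz systems we determine the order of the root only up to a dimension-dependent factor. Second, our upper bounds are uninformative at short horizons, including the example with $H=10$ in [1]. Third, we do not know how large a template must be to attain them.

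## VII. Proofs

We use two elementary facts repeatedly. First, suppose a continuous map on a cube is $L$-Lipschitz on each of finitely many closed boxes and on the closure of their complement. Then it is $L$-Lipschitz, as one sees by splitting segments. Second, for $c,M>0$ and $\eta,\beta\ge0$,
$$c\le\eta+\beta M\quad\Longrightarrow\quad\eta+\beta H\ge c\min\{1,H/M\}.\tag{4}$$

### A. Proof of Proposition 1

Preimages of distinct vertices are at least $1/L$ apart. The unit cube splits into $(\lfloor L\rfloor+1)^d$ cubes of side less than $1/L$, which gives the upper bound.

For the lower bound, take $(\lfloor L/2\rfloor+1)^d$ points $z_i$ at mutual distance at least $2/L$. Set $\theta_i(z)=(1-L|z-z_i|_\infty)^+$ for $i\ge2$, and $\theta_1=1-\sum_{i\ge2}\theta_i$. For $d=1$, interpolate linearly between vertices placed at $0,1/L,\dots,\lfloor L\rfloor/L$, and extend by a constant.

Let $N=N_d(L)$ and suppose that no margin works for the whole class. Then there are kernels, sets $A_0,\dots,A_N$ and pairs $z_i$ with $\min_iT(A_i\mid z_i)$ arbitrarily close to one. Enlarge $A_0$ so that the sets partition $X$. The maps $z\mapsto(T(A_i\mid z))_i$ are $L$-Lipschitz into the simplex on $N+1$ points. By Arzelà–Ascoli and compactness of $Z$, a limit of these maps attains every vertex, a contradiction.

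For (b), each $A_i$ in Definition 2 would have volume at least $(1-2\kappa)/\bar t$, and their total volume would exceed that of $X_s$. ∎

### B. Proof of Theorem 1

For $K\le H$, put $q_K=K\epsilon^{1/K}/(eH)$. The probability of at least $K$ successes in $H$ independent trials with success probability $q_K$ is at most
$$\binom HKq_K^K\le(eHq_K/K)^K=\epsilon.\tag{5}$$

**(a)** Let $\theta$ realize $N_d(L)$, with $\theta_i(x_i)=1$. Pick $x_{N+1}\in X_u$ and set $X_0=\{x_1\}$, $q=q_N$ and
$$T(\cdot\mid x)=\sum_{i=1}^N\theta_i(x)\,\nu_i,\qquad\nu_i=(1-q)\delta_{x_i}+q\,\delta_{x_{i+1}}.\tag{6}$$
Mixing does not increase total variation, so this system is in $\mathcal S(L)$. By (5), $p\le\epsilon$.

At $x_i$, condition (2) reads $q(B(x_{i+1})-B(x_i))\le\beta$. Summing gives $1\le\eta+\beta N/q$, and (4) concludes.

**(b)** By regularity, we may take $\theta$ to be $L'$-Lipschitz with $L'<L$. Choose $\zeta\in(0,1/N)$ with $L'\le(1-N\zeta)L$. Put $w_i=(\theta_i-\zeta)^+$ and $\tilde\theta=w/|w|_1$. For two such vectors with $|w|_1\ge|w'|_1$,
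$$\sum_i\Big(\frac{w_i}{|w|_1}-\frac{w_i'}{|w'|_1}\Big)^+\le\frac{\sum_i(w_i-w_i')^+}{|w|_1}\le\frac{d_{TV}(\theta,\theta')}{1-N\zeta}.$$
So $\tilde\theta$ is $L$-Lipschitz. Moreover, $\tilde\theta_i=1$ on some cube $O_i\subseteq X_s$ of side $\rho>0$, independent of $H$.

Let $h=\lfloor H/N\rfloor+1$. In each $O_i$, choose $h$ subcubes with disjoint interiors and half-side $\rho_h=\rho/(2\lceil h^{1/d}\rceil)$. List their centers as $x_1,\dots,x_{Nh}$, beginning with those in $O_1$, then those in $O_2$, and so on. Pick $x_{Nh+1}\in X_u$, and put $o_i=x_{(i-1)h+1}$ and $q=\min\{1,L\rho_h\}$.

Outside the subcubes, let $T(\cdot\mid x)=\sum_i\tilde\theta_i(x)\delta_{o_i}$. On the subcube centered at $x_j\in O_i$, let
$$T(\cdot\mid x)=(1-\omega)\delta_{o_i}+\omega\,\delta_{x_{j+1}},\qquad\omega=q\big(1-|x-x_j|_\infty/\rho_h\big).$$
This kernel is $L$-Lipschitz. Starting from $X_0=\{x_1\}$, the index increases by at most one per step. Since $Nh>H$, we have $p=0$.

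At $x_j\in O_i$, condition (2) gives
$$q\big(B(x_{j+1})-B(o_i)\big)\le B(x_j)-B(o_i)+\beta.$$
Iterating $h$ times from $o_i$ yields $B(o_{i+1})-B(o_i)\le\beta hq^{-h}$. Hence $1\le\eta+\beta Nhq^{-h}$, and (4) gives $b\ge Hq^h/(Nh)$. Since $q=\Theta(H^{-1/d})$, this is $H^{-(1+o(1))H/(dN)}$.

**(c)** Let $q=q_N$ and $\zeta=\min\{\epsilon/H,\ q/(20N)\}$. Inside each cell $(i-1,i)$, $1\le i\le N$, choose disjoint closed intervals of lengths $(1-\zeta)(1-q)$ and $(1-\zeta)q$. Let $f$ be smooth, equal to $i-1$ on the first and to $i$ on the second. Start at a point where $f=0$.

Until a safe state falls outside these intervals, each new state is uniform on a cell, and the cell index advances by one with probability at most $q$. Thus $p\le\epsilon+H\zeta\le2\epsilon$.

Assume $B\le1$ and let $u_i=\int_{i-1}^iB$. Then $u_1\le\eta+\beta$ and $u_{N+1}=1$. Integrating (2) over the $i$-th cell gives
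$$(1-\zeta)\big((1-q)u_i+qu_{i+1}\big)\le u_i+\beta,$$
so $q(u_{i+1}-u_i)\le\beta+\zeta$. Summing gives $0.95\le\eta+2N\beta/q$. By (4), $b\ge0.95\,\epsilon^{1/N}/(2e)\ge\epsilon^{1/N}/6$. ∎

### C. Auxiliary Lemmas

Wherever the smallest barrier is positive on $X_s$, it drifts upward under *every* action. We turn this drift into a lower bound on the risk. The resolution limits the barrier to $N$ levels near which it can linger, and we bound the probability of passing each level in turn.

**Lemma 1.** *Let $\Gamma(w)=(w-\beta)^+$ with $\beta>0$, or $\Gamma(w)=w/(1+\lambda)$ with $\lambda>0$. There is $Y:X\to[0,1]$, equal to one on $X_u$, and continuous and less than one on $X_s$, such that*
$$Y(x)=\Gamma\big(\min_a\mathbb E_{x,a}Y\big)\qquad(x\in X_s).$$
*A Borel stationary policy attains the minimum.*

*Proof.* This is the usual monotone construction from optimal stopping [15]. Iterate the equation from $\mathbf 1_{X_u}$. The iterates $Y_j$ increase to some $Y\le1$. The functions $z\mapsto\mathbb E_zY_j$ and their limit $\mathbb E_zY$ are continuous on $Z$. By Dini's theorem the convergence is uniform, so the equation passes to the limit. A continuous function on $X_s\times U$, with $U$ compact, has a continuous minimum over $U$ and a Borel minimizer [16, Proposition 7.33]. ∎

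Fix such a $Y$. Put $\sigma(y)=\beta$ in the first case and $\sigma(y)=\lambda y$ in the second. For $z=(x,a)$, write $y=Y(x)$, and let $Y'$ be the value of $Y$ at the next state. Then
$$\mathbb E_zY'\ge y\ \text{ always},\qquad\mathbb E_zY'\ge y+\sigma(y)\ \text{ if }y>0.\tag{7}$$
In particular, $\mathbb E_z\psi(Y')\ge\psi(y)$ for every convex nondecreasing $\psi$.

Recursion (1) gives the following rule, in which inequalities for $V_t$ hold on all of $X$.

> **(R)** If $V_t\ge\psi(Y)$, $\tilde\psi(1)\le1$, and $\mathbb E_z\psi(Y')\ge\tilde\psi(y)$ for all $z\in Z$, then $V_{t+1}\ge\tilde\psi(Y)$.

Assume that the resolution is at most $N$ with margin $\kappa$. Set $J=\lceil1/\kappa\rceil$, so that $3\le J\le3/(2\kappa)$.

**Lemma 2 (Levels).** *There is a set $S\subset[0,1)$ of $N$ points such that every $z\in Z$ has some $s\in S\cup\{1\}$ with $P_z(Y'\le s)\ge\kappa$ and $P_z(Y'\ge s)\ge\kappa$.*

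*Proof.* The points $s\in[0,1]$ satisfying both inequalities form a compact interval $I_z$. It contains a median of $Y'$, and $P_z(Y'\in I_z)\ge1-2\kappa$. If $1\notin I_z$, then $Y^{-1}(I_z)\subseteq X_s$. Hence no $N+1$ of the intervals that miss $1$ are pairwise disjoint.

By Gallai's greedy argument, every finite family of these intervals can be pierced by $N$ points: repeatedly take the smallest right endpoint among the intervals not yet pierced. Compactness of $[0,1]^N$ extends this to the whole family. Discard the point $1$ if it occurs, and add arbitrary points of $[0,1)$ until there are $N$. ∎

Call $(s,s')$ a *gap* if $0\le s<s'\le1$ and no point of $S$ lies strictly between $s$ and $s'$. Relative to a gap, every $z$ is *low*, meaning $P_z(Y'\le s)\ge\kappa$, or *high*, meaning $P_z(Y'\ge s')\ge\kappa$. Write $\xi=(Y'-s)^+$ and $m_z=\mathbb E_z\xi$.

**Lemma 3 (Convex Gain).** *Fix a gap and $0<m_-\le m_+$. There is a convex nondecreasing $\phi$ on $[0,\infty)$, with $\phi(0)=0$ and slope at most $C_1\ln(m_+/m_-)+C_0$, such that*
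$$\mathbb E_z\phi(\xi)\ge\phi(m_z)+m_z\quad\text{for all low }z\text{ with }m_z\in[m_-,m_+].\tag{8}$$
*The constants may be chosen in either of two ways.*

(i) *$C_1=3J$ and $C_0=2J$.*

(ii) *$C_1=1/(\ell-2)$ and $C_0=\ell/(\ell-2)+JM\ell$, provided $\ell>2$ and $Z$ is covered by $M$ sets on each of which $T$ has total variation diameter at most $e^{-\ell}$.*

*Proof.* Fix $z$ as in (8) and write $m=m_z$. For $c>0$, let
$$G(c)=\mathbb E_z(\xi-c)^+-(m-c)^+\ge0.$$
Since $P_z(\xi=0)\ge\kappa$,
$$G(c)=\mathbb E_z(c-\xi)^+\ge c/J\qquad(c\le m).\tag{9}$$

(i) Take
$$\phi(w)=2J\sum_{0\le j\le\log_2(m_+/m_-)}(w-2^jm_-)^+.$$
Some $2^jm_-$ lies in $(m/2,m]$, so (9) gives (8). The slope is at most $2J(1+\log_2(m_+/m_-))$, and $2/\ln2<3$.

(ii) For each covering set $j$ that contains a pair as in (8), let $c_j$ be the infimum of the means $m_{z'}$ of those pairs. Take
$$\phi(w)=J\ell\sum_j(w-c_j)^++\frac1{\ell-2}\int_{m_-}^{m_+e^\ell}(w-c)^+\frac{dc}c.$$
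Its slope obeys the stated bound. Let $z$ belong to set $j$. If $m\le\ell c_j$, then (9) at $c_j$ gives (8).

Otherwise, some $z'$ in the same set has $m_{z'}\le m/\ell$. Comparing the two laws gives $\mathbb E_z\min\{\xi,c\}\le m/\ell+e^{-\ell}c$. For $c\ge m$, therefore,
$$G(c)=m-\mathbb E_z\min\{\xi,c\}\ge m(1-1/\ell)-e^{-\ell}c.$$
It follows that $\int_m^{me^\ell}G(c)\,dc/c\ge m(\ell-2)$, which again gives (8). ∎

**Lemma 4 (Crossing a Gap).** *Let $(s,s')$ be a gap with $m_-:=\sigma(s)>0$, and let $m_+\ge\max\{m_-,s'-s\}$. For an integer $r\ge1$, put*
$$\Lambda=\lceil C_1\ln(m_+/m_-)+C_0\rceil,\qquad\tau=\Lambda+r+J.$$

(a) *If $s'=1$, then $V_\tau\ge\dfrac r\tau(Y-s)^+$.*

(b) *Let $\beta'>0$ satisfy $\sigma(\max\{s,s'-J\beta'\})\ge\beta'$. If $V_t\ge\alpha(Y-s')^+$ with $0<\alpha\le1$, then*
$$V_{t+\tau}\ge\alpha\,\frac r{\tau+(s'-s)/\beta'}\,(Y-s)^+.$$

*Proof.* Take $\phi$ from Lemma 3 and let $R=\Lambda+r$. For $0\le j\le R$, define
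$$Q_j(w)=\big(\phi(w)+(j-\Lambda)w\big)^+,\qquad\psi_j(y)=Q_j\big((y-s)^+\big).$$
Each $Q_j$ is convex and nonnegative and vanishes at zero. Hence $Q_j$ and $\psi_j$ are convex and nondecreasing. Since $0\le\phi(w)\le\Lambda w$, on $[0,1]$ we have
$$\psi_0=0,\qquad\psi_j\le j,\qquad\psi_{j+1}\le\psi_j+(y-s)^+,\qquad\psi_R\ge r(y-s)^+.$$

We claim that
$$\mathbb E_z\psi_j(Y')\ge\psi_{j+1}(y)\quad\text{if }z\text{ is low and }m_z\le s'-s.\tag{10}$$
For $y\le s$, the right side is zero. For $y>s$, (7) gives $m_z\ge y-s+m_-$, so (8) applies and
$$\mathbb E_zQ_j(\xi)\ge\big(\mathbb E_z\phi(\xi)+(j-\Lambda)m_z\big)^+\ge Q_{j+1}(m_z)\ge Q_{j+1}(y-s).$$

(a) We prove $V_j\ge\psi_j(Y)/\tau$ by induction for $j\le R$. This is clear for $j=0$ and on $X_u$. For low $z$, use (10), noting that $m_z\le1-s$.

A high $z$ enters $X_u$ with probability at least $\kappa$. On $X_u$ we have $V_j-\psi_j(Y)/\tau\ge J/\tau$. Therefore
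$$\mathbb E_zV_j\ge\frac{\psi_j(y)+\kappa J}\tau\ge\frac{\psi_{j+1}(y)}\tau.$$
This completes the induction, and $V_\tau\ge V_R$ gives (a).

(b) For $0\le j\le J$, let $c_j=\max\{s,s'-j\beta'\}$. If $j<J$ and $y>c_{j+1}$, then (7) gives
$$\mathbb E_z(Y'-c_j)^+\ge y+\beta'-c_j\ge y-c_{j+1}.$$
Applying (R) $J$ times, we obtain
$$V_{t+J}\ge\alpha W(Y),\qquad W(y)=(y-c)^+,\quad c=c_J.\tag{11}$$
If $c=s$, we are done. Otherwise $c=s'-J\beta'$, and we put $D=c-s>0$. The inequality
$$\mathbb E_zW(Y')\ge W(y)+\beta'\tag{12}$$
holds in each of the following cases:

1. $y\ge c$, by (7);
2. $y<c$ and $z$ is high, because then $\mathbb E_zW(Y')\ge\kappa J\beta'$;
3. $y<c$ and $m_z>s'-s$, because then $\mathbb E_zW(Y')\ge m_z-D\ge J\beta'$.

Define
$$\Psi_j=\psi_j+(D/\beta'+R-j)W.$$
Then $\Psi_{j+1}-\Psi_j\le(y-s)^+-W\le D$. In cases 1–3, (12) therefore gives
$$\mathbb E_z\Psi_j(Y')\ge\Psi_j(y)+D\ge\Psi_{j+1}(y).$$
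In the remaining case, $W(y)=0$ and (10) applies. Hence $\mathbb E_z\Psi_j(Y')\ge\psi_{j+1}(y)=\Psi_{j+1}(y)$ there too.

Finally, $\Psi_0=(D/\beta'+R)W$ and $\Psi_j(1)\le D/\beta'+R$. Starting from (11), $R$ applications of (R) give
$$V_{t+\tau}\ge\frac{\alpha\,\Psi_R(Y)}{D/\beta'+R}\ge\frac{\alpha r\,(Y-s)^+}{\tau+(s'-s)/\beta'}.\qquad∎$$

### D. Proof of Theorem 2

We show that, for every $\gamma\in(0,1)$ and either choice of constants in Lemma 3,
$$b\le\max\Big\{\frac{20\,p^{1/N}}{\gamma^2},\ \ 2H\exp\Big(-\frac{(1-\gamma)H/N-C_0-2J-3}{C_1}\Big)\Big\}.\tag{13}$$

Suppose that $b$ exceeds the second term. Put $\beta=b/(2H)$ and take the first function $Y$ of Lemma 1. With a minimizing policy it satisfies (2). By the definition of $b$,
$$\eta:=\sup_{X_0}Y\ge b-\beta H=\beta H.$$

Use Lemma 4 with $m_-=\beta'=\beta$, $m_+=1$ and $r=\lceil\gamma H/(N+1)\rceil$. Our supposition on $b$ gives
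$$N\tau+J+r\le\gamma H+N\big(C_1\ln(2H/b)+C_0+2J+3\big)\le H.\tag{14}$$
Write $S=\{s_1<\dots<s_N\}$. Apply part (a) of the lemma to $(s_N,1)$, and then part (b) to the gaps $(s_i,s_{i+1})$ in decreasing order. This yields
$$V_{N\tau}\ge\alpha(Y-s_1)^+,\qquad\alpha=\frac r\tau\prod_{i=1}^{N-1}\frac r{\tau+(s_{i+1}-s_i)/\beta}.$$

It remains to pass the lowest level. The argument for (11) gives $V_{N\tau+J}\ge\alpha W(Y)$, where $W(y)=(y-c)^+$ and $c=(s_1-J\beta)^+$. There are two cases.

- If $c=0$, then $p\ge\alpha\eta\ge\alpha\beta r$.
- If $c>0$, then (12) holds for every $z$, because $P_z(Y'\ge s_1)\ge\kappa$ by Lemma 2. Rule (R) gives $V_{N\tau+J+j}\ge\alpha(W(Y)+j\beta)/(1+r\beta)$ for $0\le j\le r$.

In both cases, using (14),
$$p\ge\frac r\tau\cdot\frac r{r+1/\beta}\prod_{i=1}^{N-1}\frac r{\tau+(s_{i+1}-s_i)/\beta}.$$
We have $Nr\ge\gamma H/2$ and $N\tau\le H$, so the first factor is at least $\gamma/2$. The other $N$ denominators sum to at most $H+2/\beta\le5H/b$. The inequality of arithmetic and geometric means gives
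$$p\ge\frac\gamma2\Big(\frac{Nrb}{5H}\Big)^N\ge\frac\gamma2\Big(\frac{\gamma b}{10}\Big)^N,$$
which proves (13).

For part (a), take $\gamma=1/2$ and choice (i). Since $C_0+2J+3\le5J$, the second term in (13) is at most
$$2e^{5/3}He^{-H/(6J)}\le11He^{-\kappa H/(9N)}.$$

For part (b), Proposition 1 provides a value of $J$ that depends only on $d$ and $L$. Use choice (ii) with $\ell=d^{-1}\ln(H/\ln^2H)$, and cover $Z$ by $M=\lceil Le^\ell\rceil^d=O(H/\ln^2H)$ equal cubes. Then $C_0=O(H/\ln H)$ and $1/C_1\sim(\ln H)/d$. Apply (13) with $\gamma/2$ in place of $\gamma$. Its second term is $H^{-(1-\gamma/2-o(1))H/(dN)}$, uniformly over $\mathcal S(L)$. ∎

### E. Proof of Theorem 3

The grid in $Z$ with $\lceil L/2\rceil$ equally spaced points per axis, endpoints included, has $K+2$ points and spacing greater than $2/L$. Keep two grid points with the same state coordinate and slightly perturb the others. We obtain pairs
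$$z_i=(x_i,a_i)\quad(0\le i\le K),\qquad z'=(x_1,a'),$$
at mutual distance at least $2/L$, with $x_0,\dots,x_K$ distinct. Pick $x_{K+1}\in X_u$, and put
$$\zeta=\min\Big\{1,\ L\min_{0\le i<j\le K}|x_i-x_j|_\infty\Big\},\qquad c_0=\frac\zeta{3e},\qquad\vartheta=c_0\,\epsilon^{1/K}.$$

Attach a law to each pair. For $1\le i\le K$, the pair $z_i$ receives $\nu_i$ from (6), with $q=q_K$. The pair $z_0$ receives $\delta_{x_0}$, and $z'$ receives $(1-\vartheta)\delta_{x_0}+\vartheta\delta_{x_{K+1}}$.

At distance $\rho<1/L$ from a pair with law $\nu$, set $T=(1-L\rho)\nu+L\rho\,\delta_{x_{K+1}}$. Outside these disjoint balls, set $T=\delta_{x_{K+1}}$. The kernel is $L$-Lipschitz. Let $X_0=\{x_1\}$.

By (5), the policy $\pi(x_i)=a_i$ has risk at most $\epsilon$. On the other hand, take $\pi(x_1)=a'$ and $\pi(x_0)=a_0$, with $B(x_0)=0$, $B(x_1)=\vartheta$ and $B=1$ elsewhere. This satisfies (2) with $\beta=0$, so $b\le\vartheta$.

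Now consider a feasible triple with $B\le1$ for which $(x_1,\pi(x_1))$ lies outside the ball of $z'$. Let $j$ be the first index in $\{1,\dots,K\}$ for which $(x_j,\pi(x_j))$ lies outside the ball of $z_j$. Put $j=K+1$ if there is none.

For $1\le i<j$, moving mass to $X_u$ can only raise the mean of $B$. So (2) gives $B(x_{i+1})-B(x_i)\le\beta/q$. If $j\le K$, then $(x_j,\pi(x_j))$ lies in no ball, or in a ball centered at a different state. It therefore exits with probability at least $\zeta$, and $B(x_j)\ge\zeta-\beta$.

In either case $\zeta\le\eta+\beta K/q$. By (4), $\eta+\beta H\ge3\vartheta>2b$. Every near-optimal triple thus chooses the ball of $z'$ at $x_1$. Its policy exits at the first step with probability at least $\vartheta$. ∎

### F. Proof of Theorem 4

**(a)** If $H<JN$, the second term exceeds one and there is nothing to prove. Otherwise put $\lambda=N/H\le1/J$, and take the second function $Y$ of Lemma 1. With $\eta=\sup_{X_0}Y$,
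$$b_\times\le(1+\lambda)^H\eta\le e^N\eta.$$
Assume $\eta>0$. Choose points $\eta/2=s_0<s_1<\dots<s_{N+1}=1$ that include $S\cap(\eta/2,1)$.

Apply Lemma 4 to the gaps $(s_i,s_{i+1})$ in decreasing order, with choice (i) and
$$m_-=\lambda s_i,\qquad m_+=s_{i+1},\qquad\beta'=\frac{\lambda s_{i+1}}2,\qquad r=\Big\lceil\frac H{2(N+1)}\Big\rceil.$$
The condition on $\beta'$ holds because $s_{i+1}-J\beta'\ge s_{i+1}/2$. Also $(s_{i+1}-s_i)/\beta'\le2H/N$. The logarithms in the durations $\tau_i$ telescope, so
$$\sum_{i=0}^N\tau_i\le\frac H2+(N+1)J(4+3\ln H)+3J\ln\frac2\eta.\tag{15}$$

Suppose the right side of (15) is at most $H$. Then the $N+1$ denominators supplied by Lemma 4 sum to at most $3H$, while $(N+1)r\ge H/2$. Hence $V_H\ge6^{-(N+1)}(Y-\eta/2)^+$. This gives $\eta\le12\cdot6^Np$, and so $b_\times\le12\cdot17^Np$.

Otherwise, rearranging gives $\eta\le2(e^{4/3}H)^{N+1}e^{-H/(6J)}$. Then $b_\times\le(11H)^{N+1}e^{-\kappa H/9}$.

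**(b)** Let $K=N-1$ and $q=q_K$. Index the vertices attained by $\theta$ by $0,\dots,K$, with preimages $x_0,\dots,x_K$, and pick $x_{K+1}\in X_u$. Use the mixture (6), with $\nu_1,\dots,\nu_K$ as there and
$$\nu_0=(1-\epsilon)\delta_{x_1}+\epsilon\,\delta_{x_{K+1}}.$$
For $X_0=\{x_0\}$, (5) gives $\epsilon\le p\le2\epsilon$.

Let $(B,g)$ satisfy (3). Put $y_t=g^t(\eta)$, $u_i=B(x_i)$, $u_*=\min_{1\le i\le K}u_i$ and $f(y)=g(y)-y$. It suffices to prove $y_H\ge\epsilon e^{K/10}$. Condition (3) gives
$$y_1\ge u_*+\epsilon(1-u_*),\qquad f(u_i)\ge q(u_{i+1}-u_i)\quad(1\le i\le K).\tag{16}$$

If $u_*=1$, then $y_H=1$ and we are done. Otherwise $f(u_*)\ge0=f(1)$, so concavity gives $f\ge0$ on $[u_*,1]$. Hence $y_1\le\dots\le y_H$ all lie in this interval. Rescaling it affinely onto $[0,1]$ preserves (16) and does not increase $y_H$. We may therefore assume $u_*=0$.

Suppose that $w:=y_H<\epsilon e^{K/10}$. Then $\epsilon\le w\le1/2$. Put $\lambda=f(w)/w$. The ratio $f(y)/y$ is nonincreasing, so
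$$w\ge\epsilon(1+\lambda)^{H-1},\tag{17}$$
and $f(y)\le\lambda y$ for $y\ge w$. For $y\le w$, concavity and $f(1)=0$ give $f(y)\le f(w)/(1-w)\le2\lambda w$. Thus $f(y)\le\lambda(y+2w)$ on $[0,1]$, and (16) yields
$$u_{i+1}+2w\le(1+\lambda/q)(u_i+2w).$$
Iterating from an index with $u_i=0$ up to $u_{K+1}=1$ gives $1\le2w(1+\lambda/q)^K$. Since $K\ge2$ and $\epsilon^{1/K}\le1/20$,
$$\lambda\ge q\big((2w)^{-1/K}-1\big)\ge\frac K{eH}\Big(\frac{e^{-1/10}}{\sqrt2}-\frac1{20}\Big)\ge\frac K{5H}.$$
As $H\ge K+1\ge3$,
$$(H-1)\ln(1+\lambda)\ge(H-1)\frac K{6H}\ge\frac K9.$$
By (17), $w\ge\epsilon e^{K/9}$, a contradiction. ∎
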